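# Finding a Minimal Safe Bucketization Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A bucketized table is $(c,k)$-safe if no attacker who knows $k$ basic implications can predict a sensitive value with probability $c$ or more. Martin, Kifer, Machanavajjhala, Gehrke and Halpern showed that safety is monotone and can be checked in polynomial time. They concluded that a minimal safe bucketization can be found efficiently. We show that this conclusion fails unless P = NP. For every fixed rational $c\in(0,1)$, with $k$ and the sensitive domain part of the input, it is NP-complete to decide whether a table has any safe bucketization with more than one bucket. The reduction uses only the frequencies of the sensitive values, and it encodes a formula with $M$ clauses using $k=M^{1+o(1)}$. We also show that hardness needs both a growing $k$ and knowledge richer than negations. A minimal safe bucketization can be found with $2^{O(k)}$ times a polynomial number of arithmetic operations. If the attacker knows only negated atoms, as in $\ell$-diversity, it can be found in polynomial time.

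## 1 Introduction

A hospital wants to release its patient records. It divides the patients into buckets and publishes, for each bucket, who is in it and which diseases occur there, with their frequencies. Small buckets are more useful to researchers, but they also reveal more to an attacker who already knows something about the patients. Martin et al. [14] measure such knowledge by counting implications, such as "if Ann has asthma then so does Ben". They call a release $(c,k)$-safe if no $k$ implications bring the probability of any diagnosis to $c$ or above.

Their paper has two algorithmic goals. The first is to check safety, which they do in polynomial time. The second is to find a *minimal* safe bucketization, one that cannot be refined without losing safety. They prove that merging buckets preserves safety. From this they infer that binary search finds a minimal safe bucketization in time logarithmic in the height of the lattice of all bucketizations [14, Section 3.4].

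Binary search, however, only finds the lowest safe element of one chain. Take eight patients, two with each of four diseases, and let $k=1$ and $c=2/5$. The single bucket has maximum disclosure $1/3$. So does a split into two buckets that each contain all four diseases. Every other split has maximum disclosure at least $1/2$. A search along a chain through a bad split therefore returns the single bucket, which is not minimal.

One might expect an easy repair. To split a bucket, give each side half of the patients with each disease. The only remaining decision is where to put the extra patient when a frequency is odd.

We show that these rounding decisions can encode an arbitrary instance of 3SAT. For every fixed rational threshold $c\in(0,1)$, with $k$ and the number of diseases unbounded, it is NP-complete to decide whether the single bucket can be split safely at all. Unless P = NP, no polynomial-time method attains the second goal of [14].

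Earlier hardness results for anonymization concern the *best* release under a cost defined by the non-sensitive attributes [5, 12, 15, 19]. Our result needs no cost function and no non-sensitive attributes. It is hard even to find a safe release that says more than the overall frequencies of the diseases.

Section 2 recalls the framework. Section 3 proves the lower bound. Section 4 shows that the problem is fixed-parameter tractable in $k$, and that it is polynomial for the negated atoms that motivate $\ell$-diversity. We discuss related work in Section 5 and conclude in Section 6.

## 2 Framework

### 2.1 Bucketization and safety

A table $T$ is an explicit list of $n$ tuples, one per person, each with one sensitive value. A *bucketization* $\mathcal B$ is a partition of $T$ into nonempty buckets. The attacker knows the people and the multiset of values in each bucket, and considers all consistent assignments equally likely.

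An *atom* says that a given person has a given value. A *basic implication* has a nonempty conjunction of atoms as its antecedent and a nonempty disjunction of atoms as its consequent. The *maximum disclosure* of $\mathcal B$ is the largest probability of an atom, conditioned on $\mathcal B$ and on $k$ basic implications jointly consistent with $\mathcal B$.

**Definition 1 (Safety and minimality).** A bucketization is *$(c,k)$-safe*, or simply *safe*, if its maximum disclosure is less than $c$. A safe bucketization is *minimal* if no proper refinement of it is safe.

We write $\mathcal B_\top$ for the bucketization with one bucket.

**Theorem 2 (Monotonicity [14, Section 3.4]).** *Merging buckets does not increase the maximum disclosure.*

Hence a safe bucketization is minimal exactly when every way of splitting one bucket in two makes it unsafe.

### 2.2 Disclosure

Throughout, $K=k+1$ and $\theta=(1-c)/c$. A bucket $b$ is described by the following quantities.

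| Symbol | Meaning |
|---|---|
| $n_b$ | size of $b$ |
| $f_b$ | largest frequency of a value in $b$ |
| $r_b(j)$ | the *tail*: the number of tuples left after deleting the $j$ most frequent values of $b$ |

**Definition 3 (Attacks).** An *attack* gives each bucket $b$ a possibly empty list of at most $n_b$ positive integers $j_{b,0}\ge j_{b,1}\ge\cdots$, called *parts*. The sum of all parts over all buckets is $K$. The attack also names a *target* bucket $b^*$ whose list is nonempty. We call $i$ the *rank* of the part $j_{b,i}$. The *value* of the attack is

$$\frac{n_{b^*}}{f_{b^*}}\prod_b\prod_i\frac{r_b(j_{b,i})-i}{n_b-i}.$$

A part $j$ stands for one person, together with the $j$ atoms that assign that person one of the $j$ most frequent values of the bucket.

**Theorem 4 ([14, Sections 3.2 and 3.3]).** *The maximum disclosure is $1/(1+R)$, where $R$ is the least value of an attack. It can be computed in polynomial time.*

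So $\mathcal B$ is safe exactly when every attack has value greater than $\theta$.

We need two simple facts. First, a bucket with at most $K$ distinct values admits a one-part attack of value zero. In a safe bucketization, therefore,

$$r_b(j)\ge K+1-j\qquad(1\le j\le K).\tag{1}$$

A part $j$ of rank $i$ satisfies $i+j\le(i+1)j\le K$. Thus (1) makes every factor of every attack positive.

Second, if $b$ is split into $b_0$ and $b_1$, then

$$f_{b_0}+f_{b_1}\ge f_b,\qquad r_{b_0}(j)+r_{b_1}(j)\le r_b(j).\tag{2}$$

## 3 Hardness of Enforcing Privacy

**Theorem 5 (Hardness of splitting).** *Fix a rational $c\in(0,1)$. Given a 3CNF formula with $M$ clauses, one can compute in polynomial time an integer $k\le M\cdot2^{O(\sqrt{\log M})}$ and a table with $O(k^{5/2})$ tuples such that:*

1. *$\mathcal B_\top$ is $(c,k)$-safe;*
2. *if the formula is satisfiable, some bucketization with two buckets of equal size is $(c,k)$-safe;*
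3. *if the formula is unsatisfiable, $\mathcal B_\top$ is the only $(c,k)$-safe bucketization.*

**Corollary 6.** *Fix a rational $c\in(0,1)$, and let $k$ and the sensitive domain be part of the input.*

*(a) Deciding whether a safe bucketization other than $\mathcal B_\top$ exists is NP-complete. Recognizing minimal safe bucketizations is coNP-complete, and finding one is NP-hard.*

*(b) Consider any nonnegative utility that vanishes exactly at $\mathcal B_\top$, such as the number of pairs of people in different buckets. It is NP-hard to find a safe bucketization whose utility is within any multiplicative factor of the optimum.*

*(c) Suppose a minimal safe bucketization can be found in time $F(k)\,n^{O(1)}$, with $F$ nondecreasing. Then 3SAT with $M$ clauses can be solved in time $F\big(M\cdot 2^{O(\sqrt{\log M})}\big)M^{O(1)}$.*

*Proof.* Membership in NP and coNP follows from Theorem 4. On the tables of Theorem 5, each of these tasks decides whether the formula is satisfiable. ∎

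The idea of the reduction is as follows. If tails decayed geometrically and ranks were ignored, all attacks would have the same value. We start from a geometric tail for which this value is $\theta$. We raise it slightly, except at positions that represent the vertices and edges of a hypergraph. Apart from two special cases, the only attacks that stay dangerous consist of an edge and its three vertices.

At each vertex position the tail of the table is odd, so one of the two buckets must get the smaller share. This colors the vertex. Because of the ranks, the attacker gains a little by putting several parts in the same bucket. The attacker can collect both this gain and all three smaller shares only when the edge is monochromatic.

Section 3.1 prepares the hypergraph and Section 3.2 builds the table. Sections 3.3 and 3.4 prove the two directions.

### 3.1 A hypergraph with unique sums

Our hypergraphs have edges that are multisets of three vertices. A 2-coloring is *proper* if no edge is monochromatic. An edge $\{u,u,v\}$, which we call a *link*, forces $u$ and $v$ to have different colors. For a labeling $a$ of the vertices and an edge $e=\{x,y,z\}$, write $a(e)=a(x)+a(y)+a(z)$.

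**Lemma 7.** *Given a 3CNF formula with $M$ clauses, one can compute in polynomial time a hypergraph $(V,E)$ with $E\neq\emptyset$ and an injection $a:V\to\{0,\dots,A\}$, where $A\le M\cdot2^{O(\sqrt{\log M})}$, such that:*

1. *the hypergraph has a proper 2-coloring if and only if the formula is satisfiable;*
2. *if $e\in E$ and $x,y,z\in V$ satisfy $a(x)+a(y)+a(z)=a(e)$, then $\{x,y,z\}=e$.*

*Proof.* **Bounded degree.** We begin with the standard reduction. Take two linked vertices for the two literals of each variable, and one vertex $o$ whose color means "false". For a clause $l_1\vee l_2\vee l_3$, add two new linked vertices $u,u'$ and the edges $\{l_1,l_2,u\}$ and $\{u',l_3,o\}$. These can be colored properly exactly when $l_1,l_2,l_3,o$ do not all have the same color.

Next replace each vertex by a path of links, and give its occurrences to distinct even-numbered vertices of the path. The resulting hypergraph $H$ has at most $M'=O(M)$ vertices and edges. Each vertex occurs at most four times, counting multiplicity. By König's edge-coloring theorem, the vertex–edge incidences split into four matchings.

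**Routing.** Let $d=\lceil\sqrt{\log_2M'}\rceil$, $L=2^d$ and $Q=\{0,\dots,L-1\}$. Then $M'\le L^d\le M\cdot2^{O(d)}$. Number the vertices of $H$ by distinct points of $Q^d$, and do the same for the edges. Extend the four matchings to permutations $\pi_1,\dots,\pi_4$ of $Q^d$.

Put $(i_1,\dots,i_{2d})=(1,\dots,d,d,\dots,1)$. Every permutation $\pi$ of $Q^d$ can be carried out in $2d$ steps, where step $t$ is a permutation that changes only coordinate $i_t$. This is the classical routing argument of [4], which we recall.

The case $d=1$ is trivial. For $d>1$, join the last $d-1$ coordinates of $w$ to those of $\pi(w)$, for every $w\in Q^d$. This gives an $L$-regular bipartite multigraph, whose edges we color properly with $Q$. The first step replaces the first coordinate of $w$ by the color of its edge. Each color class is a permutation of $Q^{d-1}$, which we route by induction. The last step sets the first coordinate to that of $\pi(w)$.

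The vertices in $V$ are the triples $(s,t,w)$ with $1\le s\le4$, $0\le t\le2d$ and $w\in Q^d$, where the four triples $(s,0,w)$ are identified. We link $(s,t-1,w)$ to $(s,t,w')$ when step $t$ of $\pi_s$ sends $w$ to $w'$. If the edge of $H$ numbered $w$ has its incidences in matchings $s_1,s_2,s_3$, we add the edge

$$\{(s_1,2d,w),(s_2,2d,w),(s_3,2d,w)\}.$$

Every coloring of layer $0$ extends uniquely along the links. Since $2d$ is even, $(s,2d,\pi_s(w))$ gets the color of $(s,0,w)$. This proves property 1.

**Labels.** The *type* of $(s,t,w)$ is $(s,t,w_{i_t},w_{i_{t+1}})$, where $i_0=i_{2d+1}=1$ and $s$ is omitted when $t=0$. Number the types from $0$ to $Y-1$, where $Y=O(dL^2)$. Every edge has an *axis* $i$: the points of its vertices agree outside coordinate $i$, and their types determine their $i$-th coordinates.

Give a vertex with point $w$ and type number $y$ the digits

$$(w_1,\dots,w_d,\ \|w\|^2,\ y,\ y^2,\ y^3).$$

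Its label is the integer with these digits in the radices $3L,\dots,3L,3dL^2,3Y,3Y^2,3Y^3$. The labels are distinct and at most $L^d2^{O(d)}$. Adding three labels causes no carries.

Suppose three vertices have the same label sum as an edge $e$ with axis $i$. The first three power sums determine a multiset of three numbers. So the three vertices have the same types as those of $e$, and hence the same $i$-th coordinates.

Delete coordinate $i$. Let $q_1,q_2,q_3$ be the resulting points of the three vertices, and let $q$ be the common point of the vertices of $e$. Then $\sum q_t=3q$ and $\sum\|q_t\|^2=3\|q\|^2$. This gives $\sum\|q_t-q\|^2=0$, so the three vertices are those of $e$. ∎

### 3.2 Constructing the table

Let $U$ be the least power of $4$ that is at least $30A$ and at least a sufficiently large constant depending on $c$. In the rest of Section 3, asymptotic notation refers to $U\to\infty$. All estimates are uniform over hypergraphs, with constants depending only on $c$. Set

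$$K=19U,\qquad k=K-1,\qquad X=U^{3/2}.$$

Let $Z$ be the least odd integer with $Z\ge\theta X(1+1/U)$, and set

$$D=Z-\theta X,\qquad N=\lfloor ZX/D\rfloor+2.$$

Then $D\sim\theta\sqrt U$ and $N\sim U^{5/2}$. Since $X$ is a power of two, $\gcd(X,Z)=1$.

The intended buckets have size $N$, largest frequency $X$, and tail $Z$ at position $k$. The next lemma will force every safe split to have these parameters.

**Lemma 8.** *(a) For an integer $t>1$, we have $\frac ZX\cdot\frac{t-X-1}{t-1}>\theta$ if and only if $t\ge N$.*

*(b) $\dfrac{\theta N}{N-X}>\dfrac ZX-\dfrac1{2X^2}$.*

*Proof.* The inequality in (a) rearranges to $t-1>ZX/D$.

For (b), the function $\theta t/(t-X)$ equals $Z/X$ at $t=ZX/D$. The interval $[ZX/D,N]$ has length at most $2$. On it, the derivative has absolute value $\theta X/(t-X)^2=O(U^{-7/2})$, whereas $X^{-2}=U^{-3}$. ∎

**The geometric tail.** Define $g$ and $\lambda$ by

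$$g(j)=N(\theta X/N)^{j/K}=Ne^{-\lambda j}.$$

Then $\lambda\sim(\ln U)/(19U)$, and $g(j)=\Theta(U^{5/2-j/K})$ for $0\le j\le K$. Moreover,

$$\frac NX\prod_t\frac{g(j_t)}N=\theta\qquad\text{whenever }\sum_tj_t=K.\tag{3}$$

**Marked positions.** For $v\in V$ and $e\in E$, put

$$p_v=5U+a(v)\in[5U,\,5.1U],\qquad p_e=4U-a(e)\in[3.9U,\,4U].$$

These positions are distinct by Lemma 7. We call them *marked*.

Three marked positions sum to less than $K$, and five sum to more. If four of them include $t$ vertex positions, their sum is within $0.4U$ of $(16+t)U$. Together with Lemma 7, this shows:

> $(*)$ The multisets of marked positions with sum $K$ are exactly the multisets $\{p_x,p_y,p_z,p_e\}$ with $e=\{x,y,z\}\in E$.

Our estimate for $g$ gives

$$U^{2.23}\le g(p_v)\le U^{2.24},\qquad U^{2.28}\le g(p_e)\le U^{2.3}.\tag{4}$$

Put $\delta=U^{-2.23}$, and note that $\delta=o(\lambda^2)$.

**The integer tail.** Define

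$$h(0)=N,\qquad h(1)=N-X,\qquad h(k)=Z,\qquad h(p_v)=\lfloor g(p_v)\rfloor.$$

For an edge $e=\{x,y,z\}$ with $p_x\ge p_y\ge p_z$, define

$$P_e=h(p_x)\,(h(p_y)-1)\,(h(p_z)-2),\qquad h(p_e)=\left\lfloor\frac{\theta X(N-3)^4}{N\,P_e}\right\rfloor.\tag{5}$$

By (3) and (4),

$$h(p)=(1+O(\delta))\,g(p)\quad\text{at every marked position }p.\tag{6}$$

Call $1$, $k$ and the marked positions *knots*. Let $\bar h$ be the linear interpolation of $h$ between consecutive knots. The *slope* $\sigma$ of a segment is the amount by which $\bar h$ decreases per step.

We fill in $h$ on each segment so that the differences $m_j=h(j-1)-h(j)$ are first $\lceil\sigma\rceil$ and then $\lfloor\sigma\rfloor$. Thus $|h(j)-\bar h(j)|$ is at most the distance from $j$ to the nearest knot. For $j>k$, put $h(j)=\max(0,Z-(j-k))$.

Let $p^-$ and $p^+$ be the least and greatest marked positions. The segments between them are *inner*. The two *outer* segments $[1,p^-]$ and $[p^+,k]$ have slopes

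$$\frac N{5U}\le\sigma_{\rm first}\le\frac N{3U},\qquad \sigma_{\rm last}=\Theta\!\left(\frac{g(p^+)}U\right)\ge U^{1.2}.\tag{7}$$

**Lemma 9.** *The sequence $m_1,m_2,\dots$ is nonnegative and nonincreasing, and $m_p\ge m_{p+1}+2$ at every marked position $p$.*

*Proof.* Rounding changes a slope by less than $1$. It therefore suffices to show that, at every knot, the slope drops by an amount tending to infinity.

On an inner segment $[p,p']$, let $\sigma_g=(g(p)-g(p'))/(p'-p)$. Then $\lambda g(p')\le\sigma_g\le\lambda g(p)$. Since $g(p)-g(p')\ge\lambda g(p)/2$, equation (6) gives

$$\sigma=(1+O(\delta/\lambda))\,\sigma_g=(1+o(\lambda))\,\sigma_g.$$

Let $p$ be a knot between two inner segments. By convexity, $\sigma_g$ is at least $g(p-1)-g(p)$ on the left and at most $g(p)-g(p+1)$ on the right. These bounds have ratio $e^\lambda$. So the slope drops at $p$ by at least $(1-o(1))\lambda^2/\delta$, which tends to infinity.

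Four knots remain, and for these we use (7).

- At $1$, the slope drops from $X\sim N/U$ to at most $N/(3U)$.
- At $p^-$, it drops from $\Theta(U^{1.5})$ to $O(\lambda U^{2.3})$.
- At $p^+$, it drops from at least $(1-o(1))\lambda g(p^+)$ to $\Theta(g(p^+)/U)$, and $\lambda U\to\infty$.
- At $k$, it drops from at least $U^{1.2}$ to $1$. ∎

For $W\subseteq V$, let $h_W$ be $h$ increased by $1$ at the positions $p_v$ with $v\in W$. By Lemma 9, its differences are still nonnegative and nonincreasing. So $h_W$ is the tail of a bucket $b_W$ in which the sensitive value $j$ occurs $h_W(j-1)-h_W(j)$ times. This bucket has size $N$ and largest frequency $X$.

**The table** $T$ consists of the tuples of $b_\emptyset$ together with those of $b_V$. It has $2N$ tuples and largest frequency $2X$. Its tail is $2h(j)+1$ at vertex positions and $2h(j)$ elsewhere. Since $h_W+h_{V\setminus W}=h_\emptyset+h_V$, the table can be split into $b_W$ and $b_{V\setminus W}$ for every $W$.

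The construction takes polynomial time. In particular, $\lfloor g(p_v)\rfloor$ is the integer part of the $K$-th root of a rational number with polynomially many bits.

### 3.3 From a coloring to a safe split

We first show that unmarked parts are costly for the attacker. The term $K/j$ below bounds the rank of a part $j$.

**Lemma 10.** *If $1\le j<k$ and $j$ is unmarked, then $h(j)-K/j\ge(1+\lambda^2/4)\,g(j)$.*

*Proof.* Suppose first that $j$ lies in an inner segment, at distance $\Delta\ge1$ from its nearer end. The chord of $g$ over the segment lies above the chord over $[j-\Delta,j+\Delta]$. By (6),

$$\bar h(j)\ge(1-O(\delta))\,g(j)\cosh(\lambda\Delta).$$

Also $h(j)\ge\bar h(j)-\Delta$, $K/j<5$ and $g(j)\ge1/\delta$. Hence

$$\frac{h(j)-K/j}{g(j)}\ge(1-O(\delta))\Big(1+\frac{\lambda^2\Delta^2}2\Big)-6\delta\Delta\ge1+\frac{\lambda^2}4.$$

On the outer segments, $h(j)-K/j\ge\bar h(j)-2K$. We claim that

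$$\bar h(j)-2K\ge(1+\lambda/2)\,g(j)$$

on $[1,p^--1]$ and on $[p^++1,k-1]$. On each interval the left side is linear and the right side is convex. It is therefore enough to check the endpoints, using (4), (6) and (7).

- At $j=1$ and at $j=p^++1$, the left side is $(1-O(1/U))\,g(j-1)=(1-o(\lambda))\,e^\lambda g(j)$.
- At $j=p^--1$, it is $h(p^-)+\sigma_{\rm first}-2K\ge(1+\Omega(U^{-0.8}))\,g(p^-)$, while $g(j)=e^\lambda g(p^-)$.
- At $j=k-1$, it is $Z+\sigma_{\rm last}-2K\ge(1+\Omega(U^{-0.3}))\,\theta X$, while $g(j)=e^{2\lambda}\theta X$.

The claim holds in each case, and the lemma follows. ∎

**Lemma 11.** *$\mathcal B_\top$ is safe. If $W$ is a color class of a proper 2-coloring, then $\{b_W,b_{V\setminus W}\}$ is safe.*

*Proof.* In both bucketizations, every bucket has $n_b/f_b=N/X$. A part $j$ of rank $i$ contributes a factor of at least $(h(j)-i)/N>0$.

At a vertex position $j=p_v$, this bound improves to $(h(j)-i+\frac12)/N$ in two situations: in $\mathcal B_\top$, and in a bucket $b_{W'}$ with $v\in W'$.

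We divide the attacks into three cases.

*Case 1: some part is at least $k$.* The single part $K$ has value $(Z-1)/X$, which exceeds $\theta$ because $D>1$. The parts $k$ and $1$, however they are placed, have value at least $\frac ZX\cdot\frac{N-X-1}{N-1}$. This exceeds $\theta$ by Lemma 8(a).

*Case 2: all parts are less than $k$, and some part is unmarked.* There are at most four marked parts. Each has rank at most $3$, and so contributes at least $(1-O(\delta))\,g(j)/N$. By Lemma 10, each unmarked part contributes at least $(1+\lambda^2/4)\,g(j)/N$. By (3), the value is at least

$$\theta\,(1+\lambda^2/4)(1-O(\delta))>\theta.$$

*Case 3: all parts are marked.* By $(*)$, the parts are $p_x\ge p_y\ge p_z>p_e$ for an edge $e=\{x,y,z\}$. Break ties consistently with the lists of the attack. The four ranks are then at most $0,1,2,3$ respectively. So the three vertex factors are at least

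$$\frac{h(p_x)}N,\qquad\frac{h(p_y)-1}N,\qquad\frac{h(p_z)-2}N.$$

At least one of these numerators can be increased by $\frac12$:

- In $\mathcal B_\top$, all three can.
- If the vertex parts are not all in one bucket, then $p_z$ has rank at most $1$.
- If they are all in $b_W$ or all in $b_{V\setminus W}$, we use the fact that $e$ meets both color classes.

Each numerator is at most $U^{2.24}$. By (4) and (5), the value is therefore at least

$$\frac NX\cdot\frac{P_e\,(h(p_e)-3)}{N^4}\Big(1+\tfrac12U^{-2.24}\Big)\ \ge\ \theta\,\big(1-O(U^{-2.28})\big)\Big(1+\tfrac12U^{-2.24}\Big)\ >\ \theta.\qquad∎$$

### 3.4 From a safe split to a coloring

The converse must handle arbitrary splits, including unequal ones and ones that change the order of the frequencies.

**Lemma 12.** *If $T$ has a safe bucketization other than $\mathcal B_\top$, then $(V,E)$ has a proper 2-coloring.*

*Proof.* By Theorem 2, we may assume that there are exactly two buckets, named $0$ and $1$. Put $z_b=r_b(k)$. By (2),

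$$n_0+n_1=2N,\qquad f_0+f_1\ge2X,\qquad z_0+z_1\le2Z.$$

**The split is even.** Some bucket $b'$ has $f_{b'}/n_{b'}\ge X/N$. For either bucket $b$, consider the attack with target $b$, part $k$ in $b$, and part $1$ in $b'$. Whether or not $b=b'$, its value is at most $(z_b/f_b)(1-X/N)$. Safety and Lemma 8(b) give

$$\frac{z_b}{f_b}>\frac ZX-\frac1{2X^2}.$$

We have $f_b\le2X$, so the fractions $z_b/f_b$ and $Z/X$ are either equal or differ by at least $1/(2X^2)$. Hence $z_b/f_b\ge Z/X$ for both buckets, and

$$2Z\ge z_0+z_1\ge(f_0+f_1)\,Z/X\ge2Z.$$

Equality holds throughout. Thus $z_b/f_b=Z/X$ and $f_0+f_1=2X$. Since $\gcd(X,Z)=1$, each $f_b$ is a positive multiple of $X$. It follows that $f_b=X$ and $z_b=Z$.

Now put both parts $k$ and $1$ in bucket $b$. This attack has value $\frac ZX\cdot\frac{n_b-X-1}{n_b-1}$, so $n_b\ge N$ by Lemma 8(a). Therefore $n_0=n_1=N$.

**The coloring.** By (2), $r_0(p_v)+r_1(p_v)\le2h(p_v)+1$. Color $v$ with a bucket $b$ for which $r_b(p_v)\le h(p_v)$.

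Suppose that all vertices of $e=\{x,y,z\}$ have color $b$. Again by (2), some bucket $b''$ has $r_{b''}(p_e)\le h(p_e)$. Take the attack with target $b$, parts $p_x,p_y,p_z$ in $b$, and part $p_e$ in $b''$. The vertex parts have ranks $0,1,2$, since $p_e$ is the smallest part. All factors are positive by (1), and all their denominators are at least $N-3$. By (5), the value is at most

$$\frac NX\cdot\frac{P_e\,h(p_e)}{(N-3)^4}\le\theta.$$

This contradicts safety. ∎

Theorem 5 follows from Lemmas 7, 11 and 12.

## 4 Finding a Minimal Bucketization

We now show that two features of Theorem 5 cannot be dropped unless P = NP: the growth of $k$, and the use of implications. In this section the rational threshold $c\in(0,1)$ may be part of the input. We assume $K<n$, since otherwise nothing is safe. For a vector $u$, let $\mathrm{top}_j(u)$ be the sum of its $j$ largest entries.

### 4.1 Few implications

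**Theorem 13.** *One can find a minimal $(c,k)$-safe bucketization, or report that no safe bucketization exists, with $2^{O(k)}$ times a polynomial number of arithmetic operations.*

We reduce the search for a split to convex integer programming in dimension $O(k)$, and then use the following result from a recent preprint.

**Theorem 14 (Luo [13, Theorem E.1]).** *Let $C\subseteq\mathbb R^d$ be compact and convex, and contained in a ball of given rational radius about the origin. Suppose that $C$ has a strong separation oracle whose answers have polynomial length. Then one can deterministically find an integer point of $C$, or certify that there is none, with $2^{O(d)}$ times a polynomial number of arithmetic operations and oracle calls.*

The earlier algorithms in [8, Chapter 7] can be used instead, at the price of replacing $2^{O(k)}$ by $k^{O(k)}$.

Let $\mathcal B$ be safe, and let $b\in\mathcal B$ have frequencies $m_1\ge m_2\ge\cdots$. Pad this list with zeros so that it has more than $2K$ entries. We try all sizes $N_0,N_1>K$ with $N_0+N_1=n_b$ for the two new buckets, and all bounds $F_0,F_1\in\{1,\dots,n\}$ on their largest frequencies.

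The unknowns are vectors $u^0,u^1$ of upper bounds on the individual frequencies. We require each vector to be constant on the indices $s>2K$, so there are only $4K+2$ variables. For $\beta=0,1$, put $\tilde r_\beta(j)=N_\beta-\mathrm{top}_j(u^\beta)$. The constraints are:

- **(i)** $0\le u^\beta_s\le F_\beta$ and $u^0_s+u^1_s\ge m_s$ for all $s$;
- **(ii)** $\sum_s\min(u^\beta_s,m_s)\ge N_\beta$;
- **(iii)** $\tilde r_\beta(j)\ge K+1-j$ for $1\le j\le K$;
- **(iv)** every attack has value at least $\theta+\eta$ when $b$ is replaced by two buckets with data $(N_\beta,F_\beta,\tilde r_\beta)$.

Here $\eta=1/(q\,n^{K+1})$, where $q$ is the denominator of $\theta$.

**Lemma 15.** *Bucket $b$ can be split in two while keeping $\mathcal B$ safe if and only if one of these systems has an integer solution. A solution yields such a split in polynomial time.*

*Proof.* Given an integer solution, choose integers

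$$x_s\in\big[\max(0,m_s-u^1_s),\ \min(m_s,u^0_s)\big]$$

with sum $N_0$. The intervals are nonempty by (i), and the sum is attainable by (ii). Give $x_s$ tuples with value $s$ to the first new bucket, and the rest to the second. The true tails are at least $\tilde r_\beta$, and the true largest frequencies are at most $F_\beta$. By (iii) and (iv), the split is safe.

Conversely, take a safe split with frequency vectors $x^0,x^1$. Let $N_\beta$ and $F_\beta$ be its true sizes and largest frequencies. Let $\mu_\beta$ be the $K$-th largest entry of $x^\beta$, and set $u^\beta_s=\max(x^\beta_s,\mu_\beta)$.

Constraints (i) and (ii) hold. For $j\le K$, the number $\tilde r_\beta(j)$ is the true tail, so (iii) follows from (1). The value of an attack is a fraction with denominator at most $n^{K+1}$, which gives (iv).

It remains to make the vectors constant beyond index $2K$. Call $s$ *exceptional* if $(u^0_s,u^1_s)\ne(\mu_0,\mu_1)$. There are at most $2K-2$ exceptional indices. If some $s>2K$ is exceptional, exchange its pair with that of a non-exceptional index $t\le2K$.

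The exchange does not affect (iii) or (iv). It preserves (i) because $u^0_s+u^1_s\ge\mu_0+\mu_1\ge m_t\ge m_s$. It preserves (ii) because, for $u\ge\mu$ and $m_t\ge m_s$,

$$\min(u,m_t)+\min(\mu,m_s)\ge\min(u,m_s)+\min(\mu,m_t).$$

Repeating the exchange gives a solution of the required form. ∎

*Proof of Theorem 13.* The functions $\tilde r_\beta(j)$ and the left sides of (ii) are concave and piecewise linear. Hence (i)–(iii) define a polytope with a polynomial-time separation oracle. On this polytope, the logarithm of the value of an attack is a constant plus a sum of logarithms of positive concave functions. It is therefore concave, and adding (iv) leaves a compact convex set.

To separate (iv) at a rational point of the polytope, we find an attack of least value by dynamic programming, as in [14]. A state records the current bucket, the rank, the previous part, the remaining sum, and whether the target has been chosen. If the attack violates (iv), a supergradient of the logarithm of its value gives a separating hyperplane. This supergradient can be taken to be a sum of integer vectors divided by the numbers $\tilde r_\beta(j)-i$. It is thus rational and has polynomial length.

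If $\mathcal B_\top$ is unsafe, then by Theorem 2 nothing is safe. Otherwise, start from $\mathcal B_\top$ and split buckets for as long as Lemma 15 and Theorem 14 find a safe split. There are fewer than $n$ splits, and each search involves $O(n^4)$ systems. The final bucketization is minimal by Theorem 2. ∎

### 4.2 Negated atoms

The experiments in [14] found that $k$ negated atoms and $k$ implications cause similar disclosure. Nevertheless, the two kinds of knowledge lead to problems of different complexity.

**Theorem 16.** *Suppose that safety is defined using at most $k$ negated atoms in place of $k$ basic implications. Then a minimal safe bucketization, if one exists, can be found in polynomial time, with $k$ part of the input.*

*Proof.* We first check that safety now means $r_b(K)>\theta f_b$ for every bucket $b$.

For necessity, take a person in $b$ and rule out the $k$ values that follow the most frequent one, or all other values if there are fewer. The most frequent value then has probability $f_b/(f_b+r_b(K))$.

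For sufficiency, suppose that $j$ of the negated atoms concern the person under attack, who lies in $b$. Condition further on the values of the other people mentioned, of whom there are at most $k-j$. The person's value is then that of a uniformly random remaining tuple of $b$ whose value is not ruled out. At most $f_b$ of these tuples have the predicted value. At least $r_b(j+1)-(k-j)$ have another value, and this is at least $r_b(K)$ because $r_b(K)>0$. Hence the probability of the prediction is less than $c$.

By (2), this condition is preserved under merging. So it suffices to find a safe split of a single bucket with frequencies $m_s$, when there is one. For a nonnegative integer vector $x$, padded with zeros if necessary,

$$\mathrm{top}_K(x)=\min_{\mu\in\mathbb Z_{\ge0}}\Big(K\mu+\sum_s\max(0,x_s-\mu)\Big).$$

Try all $F_0,F_1,\mu_0,\mu_1\in\{0,\dots,n\}$. We seek integers $0\le x^\beta_s\le F_\beta$ with $x^0_s+x^1_s=m_s$ and

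$$\sum_s\min(x^\beta_s,\mu_\beta)-K\mu_\beta>\theta F_\beta\qquad(\beta=0,1).$$

By the identity above, a safe split exists exactly when some choice of $F_\beta$ and $\mu_\beta$ admits such integers. A dynamic program over $s$ finds them by recording the two partial sums, each of which is at most $n$. ∎

## 5 Related Work

The model and Theorems 2 and 4 are due to Martin et al. [14]. They also prove that computing disclosure for a *given* formula is #P-complete. In our problem no formula is given, and every candidate release can be checked in polynomial time. Bucketization is the technique of Anatomy [18], and negated atoms are the knowledge considered in $\ell$-diversity [10]. Chen, LeFevre and Ramakrishnan [7] replace the single bound $k$ by separate bounds on several kinds of knowledge, and give checking and sanitization algorithms for that criterion.

The closest lower bounds concern optimal anonymization. Minimizing suppression is NP-hard for $k$-anonymity [15, 5], for $\ell$-diversity [19], and for $t$-closeness at every fixed threshold $t<1$ [12]. For $\ell$-diversity it is also hard to approximate within a factor logarithmic in $\ell$ [9]. These results rely on a cost determined by the non-sensitive columns, and they do not imply that a minimal release is hard to find. We know of no earlier lower bound for finding or recognizing a minimal $(c,k)$-safe bucketization.

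Wang et al. [17] study bucketization with a separate frequency bound for each sensitive value. Constraints (i) and (ii) in Section 4.1 are essentially their conditions for filling buckets of two sizes. Integer programming has been used for anonymization before, with the number of columns and the alphabet size as parameters [12].

Lemma 7 combines known tools. Its sum-of-squares digit is Behrend's idea [3], which appears in reductions for problems about sums in [2, 1]. Its routing step comes from switching networks [4], which have long been used to give constraints a regular structure at nearly linear cost [16].

## 6 Conclusions

Worst-case disclosure under $k$ implications is easy to compute and is monotone. Even so, for every fixed rational threshold in $(0,1)$ and unbounded $k$, it is NP-hard to move one safe step below the trivial release. The difficulty lies entirely in dividing the frequencies of the sensitive values. It disappears when $k$ is bounded or when the attacker knows only negated atoms.

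We stated Corollary 6(c) as a reduction and did not assume the Exponential Time Hypothesis [11], whose refutation has recently been reported (see [6]). The corollary shows that improving the factor $2^{O(k)}$ in Theorem 13 to a running time of $2^{k^{1-\varepsilon}}n^{O(1)}$, for some $0<\varepsilon<1$, would solve 3SAT with $M$ clauses in time $2^{M^{1-\varepsilon+o(1)}}$.

The lower bound concerns the lattice of all bucketizations. It does not apply to the much smaller lattices given by fixed generalization hierarchies. Our tables also lie very close to the threshold. Whether a constant amount of slack in $c$ permits a polynomial-time algorithm for unbounded $k$ is left open.
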